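# When Do Circuits of Bounded Fan-in Produce Extensive Correlations of Unbounded Order?

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy models describe a neural population through the statistics of small groups of cells. Studies of small circuits suggest that these models fare better when inputs are unimodal than when they are bimodal. Which property of the input is responsible, and does it still matter in large, heterogeneous circuits? We study feedforward circuits in which each cell thresholds a weighted sum of a bounded number of independent sources.

We prove that if the sources are log-concave, then for every $\varepsilon>0$ a maximum entropy model of fixed order lies within $\varepsilon$ bits per cell of the true distribution. The order depends only on $\varepsilon$ and the fan-in. For every source distribution that is not log-concave, we construct circuits of $N$ cells, with bounded fan-in and fan-out, whose models of order $cN$ still miss $cN$ bits. Here $c>0$ depends on the distribution. Log-concavity is therefore necessary and sufficient for the error per cell to vanish with the model order, uniformly over feedforward circuits of bounded fan-in. When recurrent excitation is allowed, suitable circuits show the same failure for every nonconstant input, including Gaussian input.

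## Author Summary

An experiment can measure the joint statistics of a few neurons at a time, but not those of a whole population. Whether small groups reveal most of the structure in population activity depends on the circuit. We consider a single layer of threshold cells, each receiving a limited number of independent signals, and find exactly which signal distributions guarantee that they do. These are the log-concave distributions, a class that includes the Gaussian and is narrower than the class with a single peak. Any other distribution allows a suitably wired layer to conceal an error-correcting code in its spikes. The structure of this code appears only when a fixed fraction of all cells is examined together. Pairs of cells that excite each other can produce the same effect whatever the input.

## Introduction

Pairwise maximum entropy models account for much of the activity of some neural populations [1, 2], while others require higher-order terms [3]. Models of increasing order form a hierarchy that ends at the true distribution [4, 5]. For a large population, this hierarchy is useful only if it becomes accurate at an order much smaller than the number of cells. Success on small populations does not establish that it will [6].

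Barreiro, Gjorgjieva, Rieke and Shea-Brown [7] asked which circuit mechanisms control the accuracy of the pairwise model. They examined symmetric sum-and-threshold circuits of up to 16 cells. Gaussian, uniform and skewed inputs gave smaller deviations than Bernoulli inputs, and a perturbation calculation for three cells supported this contrast between unimodal and bimodal inputs. The shape of the input was a more consistent predictor than its global or local projection. Recurrent excitation increased the deviations moderately.

At second order, however, the contrast is one of degree. A single Gaussian common input already gives a pairwise error proportional to population size [8], and reproducing its limiting spike count distribution requires interactions of all orders [9]. Both results concern homogeneous populations. For general covariances, thresholded Gaussians have been proposed as near-maximum entropy models [10]. With enough added independent noise, their entropy is within a constant factor of the maximum [11]. None of these results says whether the error *per cell* vanishes at high order uniformly over circuits, or how the answer depends on the input.

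Here we settle this question for circuits of bounded fan-in. Log-concave inputs always lead to uniform convergence in feedforward circuits. Every other input distribution, unimodal or not, admits feedforward circuits that require an order proportional to population size. With recurrent excitation, every nonconstant input does.

Log-concavity is known to simplify continuous distributions. Strongly log-concave measures admit product approximations when their interactions are weak [12], and they satisfy dimension-free bounds for polynomial approximation [13]. Our question concerns the binary outputs, whose low-order statistics do not give direct access to the inputs. We also assume neither strong log-concavity nor weak interactions.

## Results

We first define the circuits and the measure of model error. We then treat log-concave inputs, all other inputs, and recurrent coupling. Complete proofs are in Materials and Methods.

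### Measuring the entropy carried by interactions above a given order

A *feedforward circuit* has independent, nonconstant sources $Z_1,\dots,Z_d$ and cells

$$X_i=\mathbf 1\{w_i\cdot Z>\theta_i\},\qquad i=1,\dots,N,$$

with arbitrary nonzero weight vectors $w_i\in\mathbb R^d$ and arbitrary thresholds $\theta_i$. The *fan-in* of a cell is the number of sources it receives. The *fan-out* of a source is the number of cells it reaches. Private noise is a source of fan-out one, and a global input is a source of fan-out $N$. The feedforward threshold circuits of [7] have fan-in two.

Let $P$ be the law of $X$, and let $S$ denote entropy in bits. Let $P_k$ be the distribution of largest entropy that agrees with $P$ on every group of at most $k$ cells. Its error is [4, 5]

$$D_k=D_{KL}(P,P_k)=S(P_k)-S(P).$$

This quantity is nonincreasing in $k$, and $D_2$ is the measure studied in [7].

A distribution on $\mathbb R$ is *log-concave* if it has a density $e^{-V}$ with $V:\mathbb R\to(-\infty,\infty]$ convex. The Gaussian, uniform and skewed (shifted Rayleigh) inputs of [7] are all log-concave. Student's $t$ and lognormal distributions are unimodal but not log-concave.

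### With log-concave inputs, fan-in bounds the order that is needed

Log-concave sources have finite variance, so we may absorb their means and scales into the thresholds and weights. With every source standardized, define the *effective fan-in*

$$\kappa=\left(\frac1N\sum_{i=1}^N\frac{\|w_i\|_1}{\|w_i\|_2}\right)^2 .$$

By the Cauchy–Schwarz inequality, $\kappa$ is at most the mean fan-in.

**Theorem 1.** *Consider a feedforward circuit with independent log-concave sources and effective fan-in $\kappa$. For every integer $n\ge2$ and every $k\ge n^n$,*

$$\frac{D_k}{N}\le 8\left(\frac{\kappa}{n}\right)^{1/4}.$$

The sources may have different distributions, and cells need not have private noise. Firing rates, correlations and fan-out are unrestricted. In particular, global, local and intermediate inputs may be mixed freely.

The proof bounds $-\log$ of a spike pattern's probability, in a slightly softened circuit, by an optimization over the inputs that could have caused the pattern. For log-concave sources this optimization is convex. A fixed number of randomized descent steps solves it to a small error per cell, and each step consults only a few cells for each source. The resulting value is a sum of terms that each involve boundedly many cells. Its mean is therefore the same under $P$ and $P_k$.

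### Every other input distribution can produce interactions of extensive order

**Theorem 2.** *Let $\nu$ be a probability distribution on $\mathbb R$ that is neither log-concave nor a point mass. There are constants $c>0$ and $f<\infty$, depending on $\nu$, with the following property. For all sufficiently large $N$, some feedforward circuit of $N$ cells, with independent sources of law $\nu$ and with fan-in and fan-out at most $f$, satisfies*

$$D_k\ge cN\qquad\text{for all } k\le cN .$$

No smoothness or moment condition is imposed on $\nu$. The weights may have either sign.

The mechanism is simplest for fair Bernoulli sources. No single threshold cell computes the parity of several bits. However, a group of cells with graded thresholds reports an integer sum exactly. If the sum includes a private, widely spread even number, then it usually reveals only the parity of its other terms. We arrange $2n$ such parities of $n$ bits along an expander graph. Small groups of parities are then independent, although all $2n$ together carry at most $n$ bits.

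For general $\nu$, the bits must be manufactured. Taking many sources together amplifies any violation of log-concavity. It yields a convex region of input space on which a certain weighted sum is nearly two-valued. Threshold cells can locate the input precisely when it falls outside this region, while staying silent inside it. The spike pattern thus leaves either almost no uncertainty about the sum, or one fair bit.

Together, the two theorems give an exact criterion.

**Corollary.** *Let $\nu$ be a distribution on $\mathbb R$ that is not a point mass, and consider feedforward circuits with independent sources of law $\nu$. The following are equivalent.*

1. *$\nu$ is log-concave.*
2. *For every $f$, the supremum of $D_k/N$ over all circuits with fan-in at most $f$ tends to zero as $k\to\infty$.*
3. *For every $\delta>0$ and every sequence of circuits with bounded fan-in and $N\to\infty$, we have $D_{\lfloor\delta N\rfloor}/N\to0$.*

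Theorem 1 shows that the first statement implies the second. The second implies the third directly, and Theorem 2 shows that the third implies the first. So if orders that are an arbitrarily small fraction of $N$ always suffice, then bounded orders already suffice.

### Recurrent excitation removes the distinction between inputs

We now add excitatory connections with the cascade dynamics of [7]. All cells start silent, and those whose input exceeds threshold fire. Each spike adds $g>0$ to the input of its target cells, and this continues until no further cell fires. Fan-in and fan-out now also count these connections.

**Theorem 3.** *If excitatory recurrent connections are allowed, the conclusion of Theorem 2 holds for every $\nu$ that is not a point mass. In particular, it holds for Gaussian sources.*

Two cells that strongly excite each other fire together when *either* crosses threshold. Their joint spike therefore signals a union of input regions, which can be disconnected. This supplies the two-valued uncertainty that log-concave feedforward circuits lack.

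Loops are essential here. Theorem 1 persists, with different constants, when each cell also receives a bounded number of connections along an acyclic graph (see Materials and Methods).

## Discussion

### Comparison with studies of small circuits

The contrast found in [7] has an exact counterpart in large circuits of bounded fan-in. The three unimodal inputs used there fall on one side of our criterion, and the Bernoulli input falls on the other. The boundary, however, is not the number of peaks. A heavy tail or a slight shoulder in the density is enough for Theorem 2.

The reason is geometric. A feedforward spike pattern confines the input to a convex set, a fact that also constrains which patterns can occur [14]. Log-concavity is preserved by taking products, restricting to convex sets and forming weighted sums. Unimodality is not.

### What high-order correlations say about a circuit

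Fan-out does not enter Theorem 1. With log-concave sources and bounded fan-in, even global projections cannot place a fixed amount of entropy per cell at arbitrarily high orders. Conversely, the circuits of Theorem 2 have interactions among a fixed fraction of all cells, although each source reaches only boundedly many. An extensive high-order component is therefore not evidence of widely shared input.

### Limits and open questions

Our results concern error per cell, and they are qualitative. The order guaranteed by Theorem 1 is very large, so the theorem does not explain the small numerical values of $D_2$ measured in retina. The circuits in Theorems 2 and 3 are designed for the purpose, and $c$ may be very small. We make no claim about typical circuits with inputs that are not log-concave.

Two questions remain open. One is the best dependence of the order on the accuracy in Theorem 1. The other is whether its dependence on fan-in can be removed. The present bound gives $D_k=o(N)$ for some $k=N^{o(1)}$ whenever $\kappa=o(\log N/\log\log N)$, but it does not cover densely connected circuits.

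## Materials and Methods

### Standard results used in the proofs

**(F1)** A nonzero linear combination of independent log-concave variables is log-concave. A log-concave density of variance one is bounded by one [15, Section 5]. A weak limit of log-concave distributions on $\mathbb R$ is log-concave or a point mass [16].

**(F2)** Let $\nu$ be log-concave and let $\xi$ be uniform on $(0,1)$. Then $q\mapsto D_{KL}(\operatorname{law}q(\xi),\nu)$ is convex on nondecreasing functions $q\in L^2(0,1)$. This is McCann's displacement convexity in one dimension [17; 18, Section 9.4].

**(F3)** A countable family of Borel sets that separates the points of a Borel subset of $\mathbb R^m$ generates the Borel $\sigma$-field of that subset [19].

**(F4)** There is $\gamma\in(0,1]$ such that, for all large $n$, there is a simple bipartite graph with $2n$ left vertices of degree 8 and $n$ right vertices of degree 16, in which every set $\mathcal U$ of at most $2\gamma n$ left vertices has at least $6|\mathcal U|$ neighbors. A random biregular graph has this property [20; 21, Chapter 8].

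### Proof of Theorem 1

The proof uses Maurey's sparsification [22], Knothe's triangular maps [23], and the standard analysis of stochastic proximal gradient descent [24]. Proximal descent on probability measures is studied in [25]. Converting a few rounds of a local algorithm into a few queries is an idea from [26].

In this subsection, entropies are in nats. Each source $Z_a$ has law $\nu_a$, mean zero and variance one, and sources that reach no cell are discarded. Rescale each cell so that $\|w_i\|_2=1$, and put

$$m_a=\sum_i|w_{ia}|>0,\qquad\text{so that}\qquad\sum_am_a=\sum_i\|w_i\|_1=\sqrt\kappa\,N .$$

We will construct a probability distribution $R$ and a function $F\ge-\ln R$. The function $F$ will be a sum of terms that each involve at most $n^n$ cells, and its mean under $P$ will be close to $S(P)$.

#### Softening the thresholds

Fix $\beta>0$. For $x\in\{0,1\}^N$, define

$$\ell_i(x,y)=\ln\left(1+e^{-\beta(2x_i-1)(y-\theta_i)}\right).$$

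This function is nonnegative, and it is convex and $\beta$-Lipschitz in $y$. The values of $e^{-\ell_i}$ at $x_i=0$ and $x_i=1$ sum to one. Hence

$$R(x)=\mathbf E\exp\Big(-\sum_i\ell_i(x,w_i\cdot Z)\Big)$$

is a probability distribution. For the true output $X$, we have $\ell_i(X,w_i\cdot Z)\le e^{-\beta|w_i\cdot Z-\theta_i|}$. The density bound in (F1) then gives $\mathbf E\,\ell_i(X,w_i\cdot Z)\le2/\beta$.

Let $\tilde w_i$ be the average of $n$ independent random vectors, each equal to $\|w_i\|_1\operatorname{sgn}(w_{ia})e_a$ with probability $|w_{ia}|/\|w_i\|_1$. Here $e_a$ is the $a$th coordinate vector. Then $\tilde w_i$ has at most $n$ nonzero entries, and

$$\mathbf E\tilde w_i=w_i,\qquad \mathbf E|\tilde w_{ia}|=|w_{ia}|,\qquad \mathbf E\|\tilde w_i-w_i\|_2^2\le\|w_i\|_1^2/n .$$

Define the convex function

$$U_x(z)=\sum_i\mathbf E_{\tilde w_i}\,\ell_i(x,\tilde w_i\cdot z).$$

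By Jensen's inequality, $U_x(z)\ge\sum_i\ell_i(x,w_i\cdot z)$. Since $Z$ has mean zero and identity covariance, $\mathbf E|(\tilde w_i-w_i)\cdot Z|\le\|w_i\|_1/\sqrt n$. The Lipschitz bound now gives

$$\mathbf E\,U_X(Z)\le N\left(\frac2\beta+\beta\sqrt{\frac\kappa n}\right).\tag{1}$$

#### A convex variational bound

Let $\xi$ be uniform on $(0,1)^d$. Let $H_a$ be the Hilbert space of square-integrable functions of $\xi_1,\dots,\xi_a$. All inner products and norms below are those of $L^2((0,1)^d)$. For $q\in H_a$ that is nondecreasing in $\xi_a$, put

$$\mathcal E_a(q)=\mathbf E\,D_{KL}\big(\operatorname{law}(q\mid\xi_1,\dots,\xi_{a-1}),\,\nu_a\big),$$

and set $\mathcal E_a(q)=\infty$ for all other $q$.

By (F2), $\mathcal E_a$ is convex. It is also lower semicontinuous. Indeed, a convergent sequence in $H_a$ has a subsequence that converges in $L^2(0,1)$ for almost every $(\xi_1,\dots,\xi_{a-1})$. Weak lower semicontinuity of relative entropy and Fatou's lemma then apply.

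For $T=(T_1,\dots,T_d)$ with $T_a\in H_a$, define

$$\Phi_x(T)=\mathbf E_\xi\,U_x(T)+\sum_a\mathcal E_a(T_a).$$

The variables $T_1,\dots,T_{a-1}$ are functions of $\xi_1,\dots,\xi_{a-1}$. The chain rule and convexity of relative entropy therefore give $D_{KL}(\operatorname{law}T,\operatorname{law}Z)\le\sum_a\mathcal E_a(T_a)$. By the Gibbs variational inequality,

$$-\ln R(x)\le\Phi_x(T)\qquad\text{for all }x\text{ and }T.\tag{2}$$

When $P(x)>0$, let $T^*$ be the Knothe map of the conditional law of $Z$ given $X=x$. That is, $T_a^*$ is the $\xi_a$-quantile of $Z_a$ given $X=x$ and $Z_b=T_b^*$ for all $b<a$. For this map, the chain rule gives

$$\sum_a\mathcal E_a(T^*_a)=D_{KL}(\operatorname{law}(Z\mid X=x),\operatorname{law}Z)=-\ln P(x).$$

Averaging over $x$, on which $T^*$ depends, we obtain

$$\sum_xP(x)\Phi_x(T^*)=S(P)+\mathbf E\,U_X(Z),\qquad\sum_xP(x)\|T_a^*\|^2=1.\tag{3}$$

#### A descent that consults few cells

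Fix $x$ and a step size $\eta>0$. Let $T_a^0$ be the $\xi_a$-quantile of $\nu_a$, so that $\mathcal E_a(T_a^0)=0$ and $\|T_a^0\|=1$.

At step $t$, for each source $a$, draw a cell $i$ and a vector $v$ with probability

$$\mathbf{Prob}[\tilde w_i=v]\;|v_a|/m_a .$$

All draws are independent, and their law does not depend on $x$. With $\ell_i'$ the derivative in $y$, put $G_a=\operatorname{sgn}(v_a)\,\ell_i'(x,v\cdot T^t)$. Then $|G_a|\le\beta$, and the mean of $m_aG_a$ over the current draw is $\partial_aU_x(T^t)$. Define

$$T_a^{t+1}=\operatorname*{argmin}_{q\in H_a}\left\{\mathcal E_a(q)+m_a\langle G_a,q\rangle+\frac{m_a}{2\eta}\|q-T_a^t\|^2\right\}.$$

The objective is proper, lower semicontinuous and strongly convex, so it has a unique minimizer.

Suppose that $P(x)>0$. By strong convexity, the objective at $T_a^*$ exceeds its minimum by at least $\frac{m_a}{2\eta}\|T_a^*-T_a^{t+1}\|^2$. We combine this with

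$$\langle G_a,T_a^t-T_a^{t+1}\rangle\le\frac{\eta\beta^2}{2}+\frac{\|T_a^t-T_a^{t+1}\|^2}{2\eta}$$

to get

$$\mathcal E_a(T_a^{t+1})-\mathcal E_a(T_a^*)+m_a\langle G_a,T_a^t-T_a^*\rangle\le\frac{m_a}{2\eta}\Big(\|T_a^t-T_a^*\|^2-\|T_a^{t+1}-T_a^*\|^2\Big)+\frac{m_a\eta\beta^2}{2}.$$

Average over the draws and sum over $a$. By convexity of $U_x$, the inner products contribute at least the mean of $U_x(T^t)-U_x(T^*)$. Next sum over $t=0,\dots,n-1$. Since $\mathcal E_a\ge0$ and $\mathcal E_a(T_a^0)=0$, we have $\sum_t\mathcal E_a(T_a^t)\le\sum_t\mathcal E_a(T_a^{t+1})$. Define, for every $x$,

$$F(x)=\frac1n\sum_{t=0}^{n-1}\mathbf E_{\rm draws}\,\Phi_x(T^t).$$

When $P(x)>0$, the sum telescopes to give

$$F(x)\le\Phi_x(T^*)+\sum_am_a\left(\frac{\|T_a^0-T_a^*\|^2}{2\eta n}+\frac{\eta\beta^2}2\right).$$

By (3), the mean of $\|T_a^0-T_a^*\|^2$ under $P$ is at most 4. Taking $\eta=2/(\beta\sqrt n)$ and using (1) and (3), we find

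$$\mathbf E_PF\le S(P)+N\left(\frac2\beta+3\beta\sqrt{\frac\kappa n}\right).\tag{4}$$

#### Counting the cells in each term

Fix all the draws, which have finitely many possible outcomes. The function $T_a^{t+1}$ is determined by one coordinate $x_i$ and by the at most $n$ functions $T_b^t$ with $v_b\ne0$. These include $T_a^t$, because $v_a\ne0$.

It follows that $T_a^t$ depends on $x$ only through a fixed set of at most $J_t$ cells, where $J_0=0$ and $J_{t+1}=1+nJ_t$. For $t\le n-1$, each term of $\Phi_x(T^t)$ therefore involves at most $J_n\le n^n$ cells. Hence $\mathbf E_{P_k}F=\mathbf E_PF$ for $k\ge n^n$.

By (2), $F\ge-\ln R$ everywhere, and so

$$S(P_k)\le\mathbf E_{P_k}[-\ln R]\le\mathbf E_{P_k}F=\mathbf E_PF.$$

Optimizing $\beta$ in (4) gives $D_k/N\le2\sqrt6\,(\kappa/n)^{1/4}$ nats. Since $2\sqrt6/\ln2<8$, Theorem 1 follows. ∎

#### Acyclic coupling

Suppose that each cell also receives connections from at most $r$ other cells, with no directed cycle. Then $\theta_i$ becomes a function of at most $r$ coordinates of $x$. Summing over cells in reverse topological order shows that $R$ is still a probability distribution.

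Each threshold takes at most $2^r$ values, so $2/\beta$ is replaced by $2^{r+1}/\beta$ in (1). The recursion becomes $J_{t+1}=r+1+nJ_t$, and nothing else changes. Thus $D_k/N\le8\cdot2^{r/2}(\kappa/n)^{1/4}$ bits for $k\ge(r+1)n^n$.

### Circuits that leave a two-valued uncertainty

From now on, all sources are independent with law $\nu$, and entropies are again in bits.

A *switch with tolerance $\delta$* consists of finitely many sources, a linear combination $Y$ of them, and an event $K$ of positive probability, with two properties.

**(S1)** Given $K$, the law of $Y$ is symmetric about zero, and $\mathbf E\big[\,\big||Y|-\tfrac12\big|\;\big|\,K\big]\le\delta$.

**(S2)** For every $\delta'>0$, there are a finite circuit driven by these sources and a function $y$ of its spike pattern $O$ such that $O$ takes one particular value exactly on $K$, and
$$\mathbf{Prob}\big[K^c\text{ and }|Y-y(O)|>\delta'\big]\le\delta' .$$

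**Lemma 1.** *If $\nu$ is neither log-concave nor a point mass, there are switches of every tolerance $\delta>0$ whose circuits are feedforward.*

*Proof.* **Locating a violation of log-concavity.** For $r>0$, the function $\rho_r(z)=\nu([z-r,z+r])$ is upper semicontinuous. Suppose that $\rho_r(z)^2\ge\rho_r(z+s)\rho_r(z-s)$ for all $r,z,s$. Iterating gives the log-concavity inequality for dyadic weights, and upper semicontinuity extends it to all weights. The densities $\rho_r/(2r)$ are then log-concave, and they converge weakly to $\nu$ as $r\to0$. This contradicts (F1).

The inequality therefore fails for some $r$, some $z$ and some $s_0>0$. After translating the sources, we may take $z=0$. For $\zeta\ge0$, let $C_\zeta(s)\subset\mathbb R^2$ be the closed square with center $(s,-s)$ and half-width $r+\zeta$. Put

$$\omega(s)=\nu^{\otimes2}(C_0(s))=\rho_r(s)\rho_r(-s).$$

This function is even and upper semicontinuous, and $\omega(s_0)>\omega(0)$. Let $s_*$ be the smallest $s\ge0$ with $\omega(s)\ge\omega(s_0)$. Then $s_*>0$, and

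$$\omega(s)<\omega(s_*)\qquad\text{for }|s|<s_* .\tag{5}$$

Let $\tau$ be the mean of $z-z'$ under $\nu^{\otimes 2}$ conditioned on $(z,z')\in C_0(s_*)$. It is the difference between the conditional means of $\nu$ on the intervals $[s_*-r,s_*+r]$ and $[-s_*-r,-s_*+r]$.

We claim that $\tau>0$. This is clear if the overlap of the two intervals has no mass. Otherwise, the conditional mean on the overlap lies between the two means. All three coincide only if the overlap carries all the mass of both intervals. The overlap is contained in $[-r,r]$, so this would give $\omega(s_*)\le\omega(0)$, contrary to (5).

**Amplifying the violation.** Take $m$ pairs of sources $(Z_l,Z_l')$, and define

$$K=\bigcup_{|s|\le s_*}C_0(s)^m\subset\mathbb R^{2m},\qquad \bar Y=\frac1m\sum_{l=1}^m(Z_l-Z_l').$$

The set $K$ is the sum of a cube and a line segment, so it is a compact convex polytope. Its probability is at least $\omega(s_*)^m$. Exchanging the two members of every pair preserves $K$ and the law of the sources, and it reverses the sign of $\bar Y$. Thus $\bar Y$ is symmetric given $K$.

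Fix $\epsilon>0$ and put $b_0=\epsilon^2/(128r^2)$. Choose $\zeta\in(0,r]$ small enough that

- the conditional mean of $z-z'$ on $C_\zeta(s_*)$ is within $\epsilon/2$ of $\tau$, and
- $e^{-b_0}\nu^{\otimes2}(C_\zeta(s_*))<\omega(s_*)$.

On this square, $z-z'$ ranges over an interval of length at most $8r$. Hoeffding's inequality gives

$$\mathbf{Prob}\big[C_\zeta(s_*)^m\text{ and }|\bar Y-\tau|>\epsilon\big]\le2\big(e^{-b_0}\nu^{\otimes2}(C_\zeta(s_*))\big)^m=o(\omega(s_*)^m).$$

The same holds at $-s_*$, with $-\tau$ in place of $\tau$. Set $\zeta_{\pm s_*}=\zeta$.

For each $|s|<s_*$, use (5) to choose $\zeta_s>0$ with $\nu^{\otimes2}(C_{\zeta_s}(s))<\omega(s_*)$. Finitely many of the intervals $(s-\zeta_s,s+\zeta_s)$ cover $[-s_*,s_*]$. For every $m$, the corresponding sets $C_{\zeta_s}(s)^m$ cover $K$. It follows that

$$\mathbf{Prob}\big[\,\big||\bar Y|-\tau\big|>\epsilon\;\big|\;K\big]\to0\qquad\text{as }m\to\infty.$$

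Since $|\bar Y|\le2(s_*+r)$ on $K$, the variable $Y=\bar Y/(2\tau)$ satisfies (S1) for large $m$.

**Reading the input outside $K$.** Use one cell for each facet of $K$, firing when that facet's inequality is violated. These cells are all silent exactly on $K$.

Consider also the countable family of open half-spaces with rational coefficients that miss $K$. Each defines a cell that is silent on $K$. This family separates the points of $K^c$. To see this, take distinct $z,z'\notin K$. If each lay in the convex hull of $K$ and the other, substituting one convex combination into the other would give $z\in K$. So one of them, say $z$, lies outside the compact convex hull of $K\cup\{z'\}$. A rational half-space strictly separates $z$ from that hull.

By (F3), the restriction of $Y$ to $K^c$ is a measurable function of these cells. It is therefore a limit in probability of functions of finitely many of them, which gives (S2). ∎

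**Lemma 2.** *If $\nu$ is not a point mass, there are switches of every tolerance $\delta>0$ whose circuits have excitatory recurrent connections.*

*Proof.* The variable $A=Z_1-Z_2$ is symmetric and nonconstant. Choose $u>0$ in the support of $|A|$, and choose $0<\epsilon<\min(u,2u\delta)$. Then $K=\{u-\epsilon<|A|\le u+\epsilon\}$ and $Y=A/(2u)$ satisfy (S1).

Take $g=4u$, and use three groups of cells.

- Two *trigger* cells receive $A$ and $-A$, respectively. They have threshold $u-\epsilon$ and excite each other.
- *Outer* cells receive $A$ or $-A$. For each sign, their thresholds form a finite grid that starts at $u+\epsilon$ and extends upward.
- *Inner* cells receive $A$ and excitation from the first trigger cell. Their thresholds form a finite grid in $[-u,u]$.

On $K$, both trigger cells and all inner cells fire, and all outer cells are silent. Conversely, this pattern occurs only on $K$: a trigger cell must start the cascade, and no outer cell fires.

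If $|A|\le u-\epsilon$, the trigger cells are silent and the inner cells locate $A$ to within the grid spacing. If $|A|>u+\epsilon$, the outer cells do so, unless $|A|$ exceeds their largest threshold. Sufficiently fine and long grids give (S2). ∎

### Turning rare uncertainty into a reliable hidden bit

The event $K$ may be very rare. Summing many switches makes it likely that at least one of them lies in $K$.

A *coin with tolerance $\lambda$* consists of a finite circuit with spike pattern $O$, a linear combination $Y$ of its sources, a function $y$, an integer random variable $I$, a bit $B$ and an event $\Gamma$. The last three may use auxiliary randomness. We require that

- $B$ is fair and independent of $(O,I,\mathbf 1_\Gamma)$;
- $\mathbf{Prob}[\Gamma]\ge1-\lambda$;
- on $\Gamma$, we have $|Y-y(O)-I-B|\le\lambda$.

For fair Bernoulli inputs, a single source with no cells is already a coin.

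**Lemma 3.** *Switches of every positive tolerance yield coins of every tolerance $\lambda\in(0,1)$. The circuit of the coin consists of disjoint copies of a switch circuit.*

*Proof.* Put $\mu=\ln(3/\lambda)$. Take a switch with tolerance $\delta=\lambda^2/(6(\mu+1))$, and let $p=\mathbf{Prob}[K]$ and $M=\lceil\mu/p\rceil$. Apply (S2) with $\delta'=\lambda/(3M)$, and set $y=-1/2$ on the pattern that signals $K$.

Take $M$ independent copies, indexed by $l$. If copy $l$ is in $K$, let $B_l$ indicate that $Y_l>0$, with a fair random choice when $Y_l=0$. Otherwise, let $B_l=0$. Put $e_l=Y_l-y(O_l)-B_l$. Given $K$, we have $|e_l|=\big||Y_l|-\frac12\big|$. By symmetry, $B_l$ is then fair and independent of $|e_l|$.

Let $O=(O_l)_l$, $Y=\sum_lY_l$ and $y(O)=\sum_ly(O_l)$. Let $B$ be the bit of the first copy in $K$, and let $I$ be the sum of the other bits $B_l$. If no copy is in $K$, take $I=0$ and let $B$ be an independent fair bit. Let $\Gamma$ be the event that some copy is in $K$ and $\sum_l|e_l|\le\lambda$.

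The copies are independent given $O$, so $B$ is fair and independent of $(O,I,\mathbf 1_\Gamma)$. The approximation on $\Gamma$ holds by definition. Finally, $\Gamma$ can fail only in the following three ways.

- No copy is in $K$. This has probability at most $e^{-\mu}=\lambda/3$.
- The values $|e_l|$ of the copies in $K$ sum to more than $\lambda/2$. By Markov's inequality, this has probability at most $2Mp\delta/\lambda\le\lambda/3$.
- Some copy outside $K$ has $|e_l|>\delta'$. This has probability at most $M\delta'=\lambda/3$. ∎

### Proofs of Theorems 2 and 3

By Lemmas 1–3, it suffices to construct the circuits from coins of a small fixed tolerance. That expansion hides parity constraints from small groups of variables is familiar from coding theory and from lower bounds for convex relaxations [20, 27]. We must adapt this idea to imperfect coins while preserving marginals exactly.

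#### The circuit

Take the graph of (F4), and call its $2n$ left vertices *checks*. Place a *code coin* at each of the $n$ right vertices, and write $\partial j$ for the eight code coins adjacent to check $j$. Give each check $b$ private *mask coins*, indexed by $(j,l)$ for $l=1,\dots,b$. All coins are independent copies of one coin with tolerance $\lambda$. The constants $b\ge3$ and $\lambda$ are chosen below.

The input to check $j$ is

$$Y_j=\sum_{a\in\partial j}Y_a+\sum_{l=1}^b2^lY_{j,l}.$$

Define $y_j$ and $I_j$ by applying the same linear combination to the coins' values of $y(O)$ and $I$. Put

$$s_j=\sum_{a\in\partial j}B_a\in\{0,\dots,8\},\qquad U_j=\sum_{l=1}^b2^{l-1}B_{j,l},\qquad\lambda_1=(8+2^{b+1})\lambda .$$

The variable $U_j$ is uniform on $\{0,\dots,2^b-1\}$. When $\Gamma$ holds for every coin feeding check $j$,

$$|Y_j-y_j-I_j-s_j-2U_j|\le\lambda_1.\tag{6}$$

Assume that $\lambda_1<1/2$. The pairs $(y_j,I_j)$ have a common law that does not depend on $n$. Averaging over shifts gives $\phi\in[0,1)$ such that

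$$\mathbf{Prob}[\operatorname{dist}(y_j-\phi,\mathbb Z)\le\lambda_1]\le2\lambda_1.$$

Choose an integer $G$ such that $|y_j+I_j|\le G-10-2^{b+1}$ with probability at least $1-\lambda$.

Check $j$ consists of $2G+1$ feedforward cells with input $Y_j$ and thresholds $\phi-G,\phi-G+1,\dots,\phi+G$. The full circuit comprises these cells and the cells of all the coins. It has $Cn$ cells, and its fan-in and fan-out are at most $f$, where $C$ and $f$ do not depend on $n$.

From now on, let $O$ denote the joint pattern of all coin cells. Let $A_j$ be the number of active cells in check $j$. Define $V_j\in\mathbb Z$ and $\pi_j\in\{0,1\}$ by

$$A_j-G-\lceil y_j-\phi\rceil=2V_j+\pi_j .\tag{7}$$

The full spike pattern $X$ and the triple $(O,V,\pi)$ determine each other.

#### Most checks reveal only a parity

Call check $j$ *sound* if

- $\Gamma$ holds for every coin feeding it,
- $\operatorname{dist}(y_j-\phi,\mathbb Z)>\lambda_1$, and
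- $|y_j+I_j|\le G-10-2^{b+1}$.

Soundness is determined by the $\sigma$-field $\mathcal F$ generated by the triples $(O,I,\mathbf 1_\Gamma)$ of all coins. The bits $B$ are independent of $\mathcal F$ and of each other.

For a sound check, $A_j=\lceil Y_j-\phi\rceil+G$. By (6), the left side of (7) then equals $I_j+s_j+2U_j$. Hence

$$V_j=\left\lfloor\frac{I_j+s_j}2\right\rfloor+U_j,\qquad\pi_j\equiv\sum_{a\in\partial j}(I_a+B_a)\pmod2.\tag{8}$$

Define the window $W_j=\lfloor I_j/2\rfloor+\{4,\dots,2^b-1\}$. Whatever the value of $s_j$, each point of $W_j$ is produced in (8) by exactly one value of $U_j$.

Call a check *clean* if it is sound and $V_j\in W_j$, and *dirty* otherwise. Each check is dirty with probability at most

$$\alpha=4\cdot2^{-b}+(8+b)\lambda+2\lambda_1+\lambda .$$

Let $h_2$ be the binary entropy function. Choose $b$ large, and then $\lambda$ small, so that $\alpha<1/2$ and

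$$16\alpha/\gamma+2h_2(\alpha)\le1/2.\tag{9}$$

Let $\mathcal D$ be the set of dirty checks. Call a code coin *free* if it feeds no dirty check. Let $\mathcal G$ be the $\sigma$-field that records $\mathcal F$, $\mathcal D$, $V$, and all sources and auxiliary variables of the coins that feed dirty checks.

**Lemma 4.** *Given $\mathcal G$, the bits of the free coins are independent and fair.*

*Proof.* Fix a set $\mathcal D_0$ of checks. Condition on $\mathcal F$ and on all variables of the coins that feed $\mathcal D_0$. This determines the outputs of the checks in $\mathcal D_0$ and whether they are dirty. The bits of all other coins remain independent and fair.

Now consider the event that every $j\notin\mathcal D_0$ is clean and has a prescribed value $V_j=v_j$. It requires that each such check be sound and that $v_j\in W_j$, and these conditions are determined by $\mathcal F$. When they hold, the event prescribes exactly one value of each $U_j$ with $j\notin\mathcal D_0$, once the code bits are given. Its conditional probability is therefore $2^{-b(2n-|\mathcal D_0|)}$, whatever those bits are. Conditioning on it leaves the law of the remaining code bits unchanged. ∎

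#### Most parities lie in no short relation

A *short relation* is a nonempty set of at most $\gamma n$ checks such that every free coin feeds an even number of them. Let the *core* $\mathcal C$ be the set of checks that belong to no short relation. It is determined by $\mathcal D$.

**Lemma 5.** $|\mathcal C|\ge2n-8|\mathcal D|/\gamma$.

*Proof.* The claim is trivial if $4|\mathcal D|>\gamma n$, so suppose that $4|\mathcal D|\le\gamma n$.

Let $\mathcal U$ be a union of short relations with $|\mathcal U|\le2\gamma n$. A free coin that feeds $\mathcal U$ feeds at least two of its checks, so there are at most $4|\mathcal U|$ such coins. At most $8|\mathcal D|$ code coins are not free. By (F4),

$$6|\mathcal U|\le4|\mathcal U|+8|\mathcal D|,$$

and so $|\mathcal U|\le4|\mathcal D|\le\gamma n$.

Adding one more short relation keeps the size at most $2\gamma n$, so the same bound applies again. By induction, the union of all short relations has at most $4|\mathcal D|\le8|\mathcal D|/\gamma$ elements. ∎

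#### A distribution with the same marginals and larger entropy

Form $\pi'$ from $\pi$ by replacing every coordinate in $\mathcal C$ with a fresh independent fair bit.

Let $\mathcal Q$ be a set of at most $\gamma n$ checks, and condition on $\mathcal G$. If $\mathcal Q$ misses $\mathcal C$, the sums of $\pi_j$ and of $\pi'_j$ over $\mathcal Q$ are identical.

If $\mathcal Q$ meets $\mathcal C$, it is not a short relation, so some free coin feeds an odd number of its checks. The parities of dirty checks are determined by $\mathcal G$, and those of clean checks are given by (8). By Lemma 4, $\sum_{j\in\mathcal Q}\pi_j$ is fair modulo 2. So is $\sum_{j\in\mathcal Q}\pi'_j$, because it contains a fresh bit.

The laws of such sums determine the joint law of a set of bits. Therefore $(O,V,\pi_{\mathcal Q})$ and $(O,V,\pi'_{\mathcal Q})$ have the same law whenever $|\mathcal Q|\le\gamma n$.

For large $n$, this applies to single checks, so $(O,V,\pi')$ almost surely encodes a valid spike pattern $X'$ through (7). Any $k\le\gamma n$ cells involve at most $\gamma n$ checks. Thus $X'$ and $X$ have exactly the same $k$-cell marginals, and

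$$D_k\ge S(X')-S(X)=S(\pi'\mid O,V)-S(\pi\mid O,V).$$

To bound the first term, condition further on $\mathcal G$ and $\pi$. Lemma 5 and $\mathbf E|\mathcal D|\le2n\alpha$ give

$$S(\pi'\mid O,V)\ge\mathbf E|\mathcal C|\ge2n-16n\alpha/\gamma .$$

For the second term, (8) shows that $\pi$ agrees at every clean check with a fixed function of the $n$ bits $(I_a+B_a)\bmod2$. Each coordinate disagrees with probability at most $\alpha$, so

$$S(\pi\mid O,V)\le S(\pi)\le n+2n\,h_2(\alpha).$$

By (9), $D_k\ge n/2$ for all $k\le\gamma n$.

For general large $N$, take $n=\lfloor N/C\rfloor$ and add the remaining cells with private sources. They contribute equally to $S(X)$ and $S(X')$. The required bound follows with $c=\min(\gamma,1/2)/(2C)$. Coins built from Lemma 1 give Theorem 2, and coins built from Lemma 2 give Theorem 3. ∎
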